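# Optimal Margins for the Prediction Error of an Arbitrary Fit via Sign-Flip Refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence bound describes the realized error of a fitted model well only if its margin is small compared with that error. Ni and Huo (2026) showed that held-out losses cannot give a margin below $n^{-1/2}$, and that refitting bounds the error of kernel ridge regression within a constant factor. We ask how small the margin can be when the fitting procedure is arbitrary and the noise law is unknown.

Let $d\asymp n^{1/(2s+1)}$ be the effective dimension of the kernel ball containing the target. Consider schemes that choose $L$ perturbations before seeing any fit, with $L$ at most polynomial in $n$. Their optimal relative margin is $L^{-1/2}+d^{-1/8}$, up to a factor $n^{o(1)}$. The lower bound holds for known Gaussian noise. A random walk of sign flips attains it for unknown, heteroscedastic, symmetric noise with smooth densities and sub-Gaussian tails. The same walk remains consistent with no moment assumption. Even full knowledge of the fitting procedure cannot give a relative margin of smaller order than $d^{-1/6}$. For a fixed relative margin and light tails, the best failure probability over all estimators is $d^{-1/2+o(1)}$. Under symmetry alone, no refitting scheme is consistent.

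*Keywords:* black-box prediction; excess risk; loss estimation; minimax rate; upper confidence bound; wild bootstrap

## 1 Introduction

Regression fits are often produced by tuned kernel methods, tree ensembles or neural networks. Such procedures are nonlinear in the responses and may be discontinuous. Their users want to know the error of the one fit they obtained.

We study this question in the fixed-design model

$$y_i=f^*(x_i)+w_i,\qquad i=1,\dots,n,$$

where $f^*$ lies in a ball of a reproducing kernel Hilbert space and the noise is symmetric. A procedure $\mathcal M$ returns $\widehat f=\mathcal M(y)$, with realized error

$$\mathcal E:=\frac1n\sum_{i=1}^n\bigl(\widehat f(x_i)-f^*(x_i)\bigr)^2 .$$

If the kernel eigenvalues decay like $j^{-2s}$, the minimax order of $\mathcal E$ is $d/n$, where $d\asymp n^{1/(2s+1)}$.

Ni and Huo (2026) proved that every bound built from held-out losses has a floor of order $n^{-1/2}$, which exceeds $d/n$ when $s>1/2$. Their Gaussian refit passes below this floor and has order $d/n$. Its guarantee covers linear smoothers with a fixed penalty, and its margin is of the same order as the error. Two questions remain. Can refitting make the margin negligible for every procedure, without knowledge of the noise law? And does refitting have a floor of its own?

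Both answers are yes. For a fit with error of order $d/n$, the optimal margin among schemes that choose polynomially many perturbations in advance is

$$\frac{d^{7/8}}{n}\asymp n^{-(16s+1)/(16s+8)},$$

up to a factor $n^{o(1)}$.

The upper bound comes from flipping a few residual signs at a time and refitting after each step. The flips of one step give a noisy measurement of how well that refit is aligned with the truth. A measurement that contradicts our current estimate of $f^*$ improves that estimate, so contradictions are rare along the walk. If the walk is short, the original data cannot be distinguished from a random position on it. The estimate is then also accurate for the original fit.

The lower bound shows that this trade-off is forced. We construct a procedure that uses part of the signal to detect how far its input has been perturbed. At each perturbation level it returns either a true piece of the signal or a plausible imitation. Any perturbation large enough to tell these apart also changes the level.

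**Contributions.**

1. **A vanishing relative margin for every fit.** The estimator uses neither the noise law nor its scale, and its consistency needs no moments (Theorem 4.1).
2. **The refit floor.** We prove a matching lower bound for every polynomial budget of refits chosen in advance (Theorem 4.3).
3. **Floors for all estimators.** We bound what full knowledge of $\mathcal M$ can achieve. This determines the exponent of the optimal failure probability at a fixed relative margin (Theorem 4.4).
4. **Insufficiency of symmetry alone.** With arbitrary noise magnitudes, no refitting scheme is consistent for all fits (Proposition 4.5).

The results have the following scope. The refit floor does not cover perturbations that depend on earlier outputs of $\mathcal M$, such as its own residuals. For those schemes, at a fixed confidence level, we place the optimal relative margin only between $d^{-1/6}$ and $d^{-1/8+o(1)}$. The constants are not optimized, and we make no claim about moderate sample sizes.

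## 2 Setup

We identify functions with their vectors of values at the design points and write $\|\cdot\|$ for the Euclidean norm. Thus $n\mathcal E=\|\widehat f-f^*\|^2$. A *procedure* is any measurable map $\mathcal M:\mathbb R^n\to\mathbb R^n$. A randomized procedure is handled by fixing its seed. Let $K$ be the Gram matrix of the kernel $k$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K/n$.

**Assumption 2.1 (Kernel ball).** The target lies in $\mathcal F:=\{f:\|f\|_{\mathcal H}\le B\}$. Moreover $k(x,x)\le\kappa^2$ and $c_1j^{-2s}\le\mu_j\le c_2j^{-2s}$, with $s>1/2$. The values of $B$ and $s$ are known.

Put $d:=\lceil n^{1/(2s+1)}\rceil$.

**Assumption 2.2 (Smooth symmetric noise).** The $w_i$ are independent and have even, positive densities $p_i$. There are a constant $A$ and a decreasing function $\eta$, with $\eta(t)\to0$ as $t\to\infty$, such that for all $i$

$$|\log p_i(t)-\log p_i(t')|\le A|t-t'|(1+|t|+|t'|),\qquad \mathbb P(|w_i|>t)\le\eta(t).$$

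None of $p_i$, $A$ and $\eta$ is known. The assumption covers Gaussian, Laplace, Student and Cauchy laws. The family and the scale may change from one observation to the next, within fixed ranges.

We measure an estimate $\widehat{\mathcal E}$ by its *relative margin*

$$\Delta:=\frac{|\widehat{\mathcal E}-\mathcal E|}{\mathcal E+d/n}.$$

For $\gamma\in(0,1)$, set $\widehat U_\gamma:=(\widehat{\mathcal E}+\gamma d/n)/(1-\gamma)$. On the event $\Delta\le\gamma$,

$$\mathcal E\le\widehat U_\gamma\le\frac{(1+\gamma)\mathcal E+2\gamma d/n}{1-\gamma}.\tag{1}$$

A tail bound for $\Delta$ therefore controls both the coverage and the size of an upper confidence bound.

**Definition 2.3 (Oblivious scheme).** An oblivious scheme with $L$ refits chooses queries $y^{(1)},\dots,y^{(L)}\in\mathbb R^n$ from $y$ and external randomness. It returns any function of $y$, that randomness, and $\mathcal M(y),\mathcal M(y^{(1)}),\dots,\mathcal M(y^{(L)})$.

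Examples are the little bootstrap, Monte Carlo SURE, the coupled bootstrap, antithetic cross-validation, and wild refits built from a separate pilot.

The letters $c$ and $C$ denote positive constants that depend only on the quantities in the assumptions.

## 3 The sign-flip refit

Fix an integer $L\ge1$ and set

$$T:=(\log n)^{2/3},\qquad \omega:=e^{(\log n)^{3/4}},\qquad \tau:=\frac1{\omega L\sqrt d},\qquad \lambda:=\frac{\omega}{\sqrt\tau}.$$

Note that $\omega=n^{o(1)}$. We use a truncation and a soft threshold,

$$\psi(t):=\operatorname{sign}(t)\min\{|t|,(T-|t|)_+\},\qquad S_\lambda(t):=\operatorname{sign}(t)(|t|-\lambda)_+ .$$

### 3.1 Reduction to a cross term

Split the indices into two sets by independent fair coins, and let $S$ be either set. The split is used only for evaluation: $\mathcal M$ always receives all $n$ responses.

Let the pilot $\widetilde f$ minimize $\sum_{i\notin S}|y_i-f(x_i)|$ over $\mathcal F$. Define vectors indexed by $S$:

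$$r:=(y-\widetilde f)_S,\qquad \theta:=(f^*-\widetilde f)_S,\qquad\text{so that}\quad r=\theta+w_S .$$

For $z\in\mathbb R^S$, let $y[z]$ equal $\widetilde f+z$ on $S$ and $y$ elsewhere. Put $F(z):=(\mathcal M(y[z])-\widetilde f)_S$. The part of $n\mathcal E$ that comes from $S$ is

$$\|F(r)\|^2-2\langle F(r),\theta\rangle+\|\theta\|^2.\tag{2}$$

The first term is observed and the last is a quadratic functional. The middle term is the difficult one, because $F(r)$ may depend on the noise in any way.

Let $\Pi$ project onto the eigenvectors of the submatrix $K_{SS}$ with eigenvalue at least $1/\tau$. Put $u(z):=\Pi F(z)/\|\Pi F(z)\|$, with $u(z):=0$ if $\Pi F(z)=0$.

### 3.2 The walk and the estimate

**Algorithm 1 (Sign-flip refit).** For each of the two sets $S$:

1. Draw $N$ uniformly from $\{0,\dots,L\}$ and set $r^0:=r$.
2. For $k=1,\dots,N$, obtain $r^k$ from $r^{k-1}$ by flipping the sign of each coordinate of magnitude at most $T$, independently with probability $\tau$. Let $\xi_i^k\in\{0,1\}$ record the flip, and set
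$$v_i^k:=\tfrac12\,\psi(r_i^k)\,(1-\xi_i^k/\tau).$$
3. Refit to obtain $u^k:=u(r^k)$.
4. Set $g^N:=0$. For $k=N,\dots,1$, set
$$g^{k-1}:=g^k+S_\lambda\bigl(\langle u^k,v^k-g^k\rangle\bigr)\,u^k .$$
5. Estimate (2) by
$$\|F(r)\|^2-2\langle F(r),g^0\rangle+Q,\qquad Q:=\sum_{i\ne j}\Pi_{ij}\psi(r_i)\psi(r_j).$$

Return the sum of the two estimates, divided by $n$.

This is an oblivious scheme with at most $2L$ refits. By symmetry of the noise, $v^k$ has mean close to $\theta$ whatever the densities are. The refit sees $r^k$ but not the flips $\xi^k$, so $\langle u^k,v^k\rangle$ is a nearly unbiased measurement of $\langle u^k,\theta\rangle$.

## 4 Validity and rate optimality

### 4.1 Validity

Write $\eta_n:=\eta(T/4)$, which tends to zero.

**Theorem 4.1 (Validity).** Under Assumptions 2.1 and 2.2 there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $L\ge1$ and $\gamma\in(0,1)$ satisfy $\gamma^2\ge C\omega^3L/\sqrt d$. Then, for every procedure $\mathcal M$, Algorithm 1 satisfies

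$$\mathbb P(\Delta>\gamma)\le\frac C{\gamma^2}\Bigl(\frac1L+\eta_n^2\Bigr).$$

The proof is in Appendix A.3. Three choices of $L$ give the following consequences.

**Corollary 4.2.** The following hold uniformly over procedures, targets and noise laws satisfying the assumptions.

1. For fixed $\gamma$ and $\alpha$, the choice $L=\lceil2C/(\alpha\gamma^2)\rceil$ gives (1) with probability at least $1-\alpha$ for all large $n$.
2. The choice $L=\lceil d^{1/4}\rceil$ gives $\Delta=O_P(\omega^{3/2}d^{-1/8}+\eta_n)$.
3. For fixed $\gamma$ and sub-Gaussian tails, $L=\lfloor\sqrt d/\omega^4\rfloor$ gives $\mathbb P(\Delta>\gamma)\le d^{-1/2+o(1)}$.

Under sub-Gaussian tails, $\eta_n$ is smaller than every power of $n$. Under heavier tails, including Cauchy tails, part 2 still gives $\widehat{\mathcal E}/\mathcal E\to1$ in probability for every fit whose error is at least of order $d/n$.

### 4.2 Rate optimality

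**Theorem 4.3 (Refit floor).** Suppose Assumption 2.1 holds and $w\sim\mathcal N(0,I_n)$. There are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $1\le L\le\exp(d^{1/6})$. For every oblivious scheme with $L$ refits, there are $f^*\in\mathcal F$ and a procedure $\mathcal M$ with

$$\mathbb P\Bigl(\Delta\ge c\max\bigl\{L^{-1/2},\;d^{-1/8}(\log eL)^{-1/4}\bigr\}\Bigr)\ge\frac13 .$$

The proof is in Appendix A.4. Take a polynomial budget of refits and any sub-Gaussian noise class in Assumption 2.2 that contains $\mathcal N(0,I_n)$. Theorems 4.1 and 4.3 then identify the optimal relative margin of oblivious schemes as

$$\bigl(L^{-1/2}+d^{-1/8}\bigr)\,n^{\pm o(1)}.$$

Additional refits stop improving the exponent at $L\approx d^{1/4}$. Knowing the noise law does not improve it either.

### 4.3 Floors beyond oblivious refitting

The next result allows the estimator unlimited computation and a complete description of $\mathcal M$.

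**Theorem 4.4 (Information floor).** Suppose Assumption 2.1 holds and $w\sim\mathcal N(0,I_n)$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and each integer $1\le J\le cd^{1/3}$, some procedure $\mathcal M$ has the following property. Every estimator of its error satisfies

$$\sup_{f^*\in\mathcal F}\mathbb P\bigl(\Delta\ge cJ^{-1/2}\bigr)\ge c\,\frac{\log x}{x},\qquad x:=\sqrt{d/J^3}.$$

The proof is in Appendix A.5. With $J\asymp d^{1/3}$, the relative margin is at least of order $d^{-1/6}$ with constant probability. With $J=1$, a small fixed relative margin fails with probability at least of order $(\log d)/\sqrt d$. The exponent in Corollary 4.2(3) is therefore optimal among all estimators.

### 4.4 Symmetry alone

Ni and Huo (2026) allow arbitrary noise magnitudes. For general fits, that assumption is too weak to remove a constant-factor margin.

**Proposition 4.5.** Under Assumption 2.1 there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Consider any scheme that makes finitely many refits, which it may choose adaptively. There are $f^*\in\mathcal F$, a procedure $\mathcal M$, and fixed magnitudes with $n^{-1}\sum_i|w_i|^2\le2$ such that, under independent fair signs, $\mathbb P(\Delta\ge c)\ge1/3$.

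The proof is in Appendix A.6.

## 5 Related work

We know of no earlier result that identifies the optimal margin for the realized error of arbitrary same-data fits. The closest work falls into three groups.

**Resampling and held-out methods.** Wainwright (2025) introduced the wild refit, which bounds the optimism of firmly non-expansive fits up to terms involving the pilot error. Hu and Simchi-Levi (2025, 2026) extend it to other losses and to resampled refits. Ni and Huo (2026) give a computable bound for linear smoothers and prove the holdout floor. Their bound is finite-sample and allows arbitrary magnitudes. Theorem 4.1 needs more regular noise, but it covers every procedure and has a vanishing relative margin.

**Risk estimation and confidence sets.** Stein's (1981) estimate requires Gaussian noise and a weakly differentiable fit. Bellec and Zhang (2021) study its fluctuations. Breiman (1992) and Ramani, Blu and Unser (2008) replace derivatives by perturbations. Tian (2020), Oliveira, Lei and Tibshirani (2024), and Liu, Panigrahi and Soloff (2024) score a perturbed fit against an oppositely perturbed response. Our vectors $v^k$ are a sign-flip analogue of that device. For arbitrary procedures, those estimates target the expected risk at an inflated Gaussian noise level. Li (1989) and Robins and van der Vaart (2006) construct confidence balls for particular estimators or by sample splitting.

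**Adjacent inference targets.** Gastpar, Nachum, Shafer and Weinberger (2023) prove limits on estimating a classifier's test error from its training sample. Feldman et al. (2026) and Talwar (2026) study related questions of estimability. These works concern independently sampled data and population error.

Several proof ideas are borrowed. The update in Algorithm 1 is the relaxation method of Motzkin and Schoenberg (1954), and counting corrections with a potential follows arguments such as that of Hardt and Rothblum (2010). The statistic $Q$ is a standard quadratic U-statistic (Laurent, 1996). Lemma A.3 uses correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). Theorem 4.4 draws on random coding at the scale of channel dispersion (Polyanskiy, Poor and Verdú, 2010). It also draws on the link between phase transitions and posterior correlation described by Reeves and Pfister (2019).

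## 6 Discussion

Refitting can locate the realized error of any fit to a vanishing relative margin, below the holdout floor and without knowledge of the noise law. When the perturbations are chosen in advance, the best exponent is $1/8$, and about $d^{1/4}$ refits are necessary and sufficient to reach it.

The main open question concerns adaptivity. The procedure built for Theorem 4.3 can be exposed by perturbing the data along its own output. We do not know whether such queries can reach the floor $d^{-1/6}$ for every procedure. The dependence on $\eta_n$ under heavy tails is also not claimed to be optimal.

## Appendix A. Proofs

Throughout, $n$ is sufficiently large.

### A.1 Probabilistic tools

We use symmetrization, contraction, and the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms (Boucheron, Lugosi and Massart, 2013). We also use three lemmas.

**Lemma A.1** (Wainwright, 2019, Theorem 3.26). Let $Z=\sup_h\sum_i\phi_{h,i}(X_i)$ with independent $X_i$. Suppose $\phi_{h,i}$ takes values in an interval of length $l_{h,i}$. Then

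$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Bigl(-\frac{t^2}{4\sup_h\sum_il_{h,i}^2}\Bigr).$$

**Lemma A.2** (Dasgupta and Gupta, 2003). Let $P$ be a uniformly random orthogonal projector of rank $m$ in $\mathbb R^d$, and let $e$ be a unit vector. Then $m/(2d)\le\|Pe\|^2\le2m/d$ with probability at least $1-2\exp(-m/11)$.

**Lemma A.3 (Common sampler).** For $\nu>0$ there is a random measurable map $\Theta:\mathbb R^m\to\mathbb R^m$ such that $\Theta(\mu)\sim\mathcal N(\mu,\nu I)$ for every $\mu$, with the following property. Suppose $\|\mu_q-\mu_0\|\le\delta\sqrt\nu$ for $q\le L$, where $0<\delta\le1$, and let $\ell\ge\max\{1,\log2L\}$. Then

$$\mathbb P\bigl(\Theta(\mu_0)=\dots=\Theta(\mu_L)\bigr)\ge1-4\delta\sqrt\ell .$$

*Proof.* Let $p_\mu$ be the Gaussian density. Take a unit-rate Poisson process of triples (location, height, time) in $\mathbb R^m\times(0,\infty)^2$. Let $\Theta(\mu)$ be the location of the earliest point under the graph of $p_\mu$. It has density $p_\mu$.

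All the samples agree if the earliest point under $\max_qp_{\mu_q}$ lies under $\min_qp_{\mu_q}$. This has probability $\int\min_qp_{\mu_q}\big/\int\max_qp_{\mu_q}$.

Put $W:=\max_q|\langle G,\mu_q-\mu_0\rangle|/\sqrt\nu$, with $G$ standard Gaussian. Writing the densities relative to $p_{\mu_0}$ and using Jensen's inequality,

$$\int\max_qp_{\mu_q}\le\mathbb Ee^W,\qquad \int\min_qp_{\mu_q}\ge\frac{e^{-\delta^2/2}}{\mathbb Ee^W}.$$

With $t=\sqrt\ell/\delta\ge1$,

$$\mathbb Ee^W\le(\mathbb Ee^{tW})^{1/t}\le(2L)^{1/t}e^{t\delta^2/2}\le e^{3\delta\sqrt\ell/2}.$$

The ratio is thus at least $\exp(-3\delta\sqrt\ell-\delta^2/2)\ge1-4\delta\sqrt\ell$. ∎

### A.2 The pilot

**Lemma A.4.** There is a constant $C_0$ such that $\|\widetilde f-f^*\|^2\le C_0d$ with probability at least $1-e^{-cd}$.

*Proof.* Choose $t_0$ with $\eta(t_0)\le1/2$. Each $p_i$ is at least $1/(4t_0)$ somewhere in $[-t_0,t_0]$. Assumption 2.2 then gives $p_i\ge c_0>0$ on $[-2\kappa B,2\kappa B]$.

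For $h\in\mathcal F-f^*$, put $D(h):=\sum_i\mathbf 1\{i\notin S\}(|w_i-h_i|-|w_i|)$. Since $|h_i|\le2\kappa B$, symmetry gives

$$\mathbb ED(h)=\frac12\sum_i\int_0^{|h_i|}\mathbb P(|w_i|\le t)\,dt\ge\frac{c_0}2\|h\|^2 .$$

Let $Z$ be the supremum of $\mathbb ED(h)-D(h)$ over such $h$ with $\|h\|\le\rho$. Symmetrize, contract, and split $h$ after the first $d$ eigenvectors of $K$. This gives

$$\mathbb EZ\le2\rho\sqrt d+4B\Bigl(\sum_{j>d}n\mu_j\Bigr)^{1/2}\le2\rho\sqrt d+Cd .$$

By Lemma A.1, $\mathbb P(Z\ge\mathbb EZ+t)\le e^{-t^2/(16\rho^2)}$.

If $\|\widetilde f-f^*\|>\rho$, convexity yields an admissible $h$ with $\|h\|=\rho$ and $D(h)\le0$. Hence $Z\ge c_0\rho^2/2$. Take $\rho^2=C_0d$, with $C_0$ so large that $\mathbb EZ\le c_0\rho^2/4$. ∎

### A.3 Proof of Theorem 4.1 (validity)

We may assume that $\eta_n/\gamma$ is below a small constant, since otherwise the claimed bound exceeds one. The hypothesis gives $L\le\sqrt d/\omega^3$. Events of probability $O(1/n)$ can therefore be absorbed into the bound.

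Fix one set $S$. Condition on the split and on the responses outside $S$, within the event of Lemma A.4. Then $\theta$, $\Pi$ and the map $F$ are fixed. Moreover $R:=\|\theta\|\le\sqrt{C_0d}$ and $|\theta_i|\le2\kappa B$.

*Step 1 (projection and truncation).* We have $\Pi\preceq\tau K_{SS}$, and $\theta=K_{SS}^{1/2}\beta$ for some $\beta$ with $\|\beta\|\le2B$. By interlacing, the rank of $\Pi$ is at most $\#\{j:n\mu_j\ge\sqrt d\}\le Cd^{1+1/(4s)}$. Thus

$$\Pi_{ii}\le\kappa^2\tau,\qquad\|(I-\Pi)\theta\|^2\le4B^2/\tau,\qquad\operatorname{rank}\Pi\le Cd^{3/2}.\tag{3}$$

Put $\theta_i':=\mathbb E\psi(r_i)$. The function $t\mapsto\mathbb E\psi(t+w_i)$ vanishes at zero. For $|t|\le2\kappa B\le T/4$, its derivative lies in $[1-2\eta_n,1]$. Hence

$$|\theta'_i|\le|\theta_i|,\qquad|\theta_i'-\theta_i|\le2\eta_n|\theta_i|.\tag{4}$$

*Step 2 (the quadratic term).* The mean of $Q$ is $\|\Pi\theta'\|^2-\sum_i\Pi_{ii}\theta_i'^2$. By (3), (4) and the hypothesis on $\gamma$,

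$$|\mathbb EQ-R^2|\le4\eta_nR^2+4B^2/\tau+\kappa^2\tau R^2\le\gamma d/8 .$$

The off-diagonal part of $\Pi$ has operator norm at most one. Splitting $Q$ into its linear and degenerate parts gives

$$\operatorname{Var}Q\le4T^2R^2+2T^4\operatorname{rank}\Pi .$$

Chebyshev's inequality yields

$$\mathbb P\bigl(|Q-R^2|>\gamma d/4\bigr)\le\frac{CT^4}{\gamma^2\sqrt d}\le\frac C{\gamma^2L}.\tag{5}$$

*Step 3 (the law of the walk).* Run the walk for all $L$ steps, and let $P_k$ be the law of $r^k$. Its coordinates are independent. Put $a_k:=(1-2\tau)^k$. On $[-T,T]$, coordinate $i$ has density

$$q_{k,i}(t)=\frac{1+a_k}2\,p_i(t-\theta_i)+\frac{1-a_k}2\,p_i(t+\theta_i).$$

Outside this interval the density is $p_i(t-\theta_i)$.

By Assumption 2.2, any two convex combinations $q,q'$ of $p_i(t-\theta_i)$ and $p_i(t+\theta_i)$ satisfy

$$|q/q'-1|\le\Gamma|\theta_i|\quad\text{for }|t|\le T,\qquad\Gamma:=e^{CT}.\tag{6}$$

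Every fixed power of $T\Gamma$ is $o(\omega)$.

It follows that $|q_{0,i}/q_{k,i}-1|\le\delta_i:=2L\tau\Gamma|\theta_i|$, and $\sum_i\delta_i^2\le4C_0\Gamma^2/\omega^2\le1/\omega$. The log-likelihood ratio $\log(dP_0/dP_k)$ is at most $\sum_i(q_{0,i}/q_{k,i}-1)$. Under $P_0$ these summands are independent and bounded by $\delta_i$. Their means are chi-square divergences, so they are at most $\delta_i^2$.

Hoeffding's inequality gives $P_0(dP_0/dP_k>3)\le e^{-\omega/2}$. For every measurable $\phi$ with values in $[0,1]$, therefore,

$$\int\phi\,dP_0\le3\int\phi\,dP_k+e^{-\omega/2}.\tag{7}$$

*Step 4 (the measurements).* Fix $k\ge1$. Put $\zeta_k:=\langle u^k,v^k-\theta\rangle$ and $m:=\mathbb E[v^k\mid r^k]$. We bound the three terms of

$$\zeta_k=\langle u^k,v^k-m\rangle+\langle u^k,m-\mathbb Em\rangle+\langle u^k,\mathbb Em-\theta\rangle .$$

Given $r^k$, the flips $\xi_i^k$ are independent. If $r_i^k=t\in[-T,T]$, the conditional flip probability is $\tau q_{k-1,i}(-t)/q_{k,i}(t)$. By evenness of $p_i$, the bound (6) applies to this ratio. Consequently

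$$|m_i|\le T\Gamma|\theta_i|,\qquad\operatorname{Var}(v_i^k\mid r^k)\le CT^2\Gamma/\tau,\qquad|v_i^k-m_i|\le T/\tau .$$

For the first term, $u^k$ is a function of $r^k$ and lies in the range of $\Pi$. Hence $|u_i^k|\le\kappa\sqrt\tau$ by (3). Given $r^k$, the term is a sum of independent centred variables bounded by $\kappa T/\sqrt\tau$, with total variance at most $CT^2\Gamma/\tau$. By Bernstein's inequality, its absolute value exceeds $\lambda/4$ with probability at most $2e^{-c\omega/T}$.

The second term is at most $\|\Pi(m-\mathbb Em)\|$ in absolute value. The $m_i$ are independent, since $m_i$ depends only on $r_i^k$. By (3), this norm has mean at most

$$\sigma:=\kappa T\Gamma R\sqrt\tau\le CT\Gamma/\sqrt\tau .$$

Its squared bounded-difference constants sum to at most $4\sigma^2$. By McDiarmid's inequality, it exceeds $\lambda/8$ with probability at most $e^{-\omega}$.

For the third term, use $\xi_i^k\psi(r_i^k)=-\xi_i^k\psi(r_i^{k-1})$. This gives $\mathbb Em=\tfrac12(a_k+a_{k-1})\theta'$. By (4),

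$$\|\mathbb Em-\theta\|\le(2\eta_n+2L\tau)R\le2\eta_nR+1 .$$

A union bound over $k$ shows that, with probability at least $1-Le^{-\sqrt\omega}$,

$$|\zeta_k|\le\lambda/2+2\eta_nR\qquad\text{for all }1\le k\le L.\tag{8}$$

*Step 5 (large errors are rare).* Run the recursion along the full walk from $g^L=0$, and put $e_k:=\langle u^k,\theta-g^k\rangle$. Then

$$\|\theta-g^k\|^2-\|\theta-g^{k-1}\|^2=e_k^2-e_k'^2,\qquad e_k':=e_k-S_\lambda(e_k+\zeta_k).$$

The number $e_k'$ is the point of $[-\lambda-\zeta_k,\lambda-\zeta_k]$ nearest to $e_k$.

If $|\zeta_k|\le\lambda$, this interval contains zero, so $|e_k'|\le\min\{|e_k|,2\lambda\}$. If $|\zeta_k|>\lambda$, then (8) gives $|e_k'|\le2|\zeta_k|\le8\eta_nR$. In both cases the decrease is at least $(e_k^2-4\lambda^2)_+-64\eta_n^2R^2$.

Summing over $k$ and using $e_0^2\le\|\theta-g^0\|^2$, we obtain on the event (8)

$$\sum_{k=0}^L(e_k^2-4\lambda^2)_+\le R^2(1+64L\eta_n^2).$$

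Let $t_*:=c_*\gamma\sqrt d$, where $c_*$ is a small constant fixed in Step 7. If the constant in the theorem is large enough, then $t_*\ge3\lambda$. Each $k$ with $|e_k|>t_*$ then contributes at least $t_*^2/2$ to the sum. Hence

$$\frac1{L+1}\sum_{k=0}^L\mathbb P(|e_k|>t_*)\le\frac C{\gamma^2}\Bigl(\frac1L+\eta_n^2\Bigr).\tag{9}$$

*Step 6 (transfer to the observed data).* Start the walk at $z$, run it for $j$ steps, and apply the recursion. Let $\phi_j(z)$ be the probability that the output $g$ satisfies $|\langle u(z),\theta-g\rangle|>t_*$.

The walk is time-homogeneous and Markov. Therefore the probabilities in (9) equal $\int\phi_{L-k}\,dP_k$.

Let $e:=\langle u(r),\theta-g^0\rangle$ refer to Algorithm 1 itself. Since $N$ is uniform,

$$\mathbb P(|e|>t_*)=\frac1{L+1}\sum_{k=0}^L\int\phi_{L-k}\,dP_0 .$$

By (7) and (9), this is at most $C\gamma^{-2}(L^{-1}+\eta_n^2)$.

*Step 7 (assembly).* Suppose $|e|\le t_*$ and $|Q-R^2|\le\gamma d/4$. The vector $g^0$ lies in the range of $\Pi$, and $\|(I-\Pi)\theta\|\le t_*$ by (3). Also $\|F(r)\|\le\sqrt{n\mathcal E}+R$. The error in estimating (2) is thus at most

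$$4t_*\bigl(\sqrt{n\mathcal E}+\sqrt{C_0d}\bigr)+\frac{\gamma d}4\le\frac\gamma2(n\mathcal E+d),$$

provided $c_*$ is small enough. Adding over the two sets $S$ gives $\Delta\le\gamma$. Lemma A.4, (5) and Step 6 bound the probability of the exceptions. ∎

### A.4 Proof of Theorem 4.3 (refit floor)

Here and in A.5, the target lies in the span of the first $d$ eigenvectors of $K$. The procedure reads and returns only these $d$ coordinates, and we write $\theta\in\mathbb R^d$ for the target. Fix $a\in(0,1/2]$ with $4a^2d\le B^2n\mu_d$, which Assumption 2.1 allows uniformly in $n$. Every $\theta$ with $\|\theta\|^2\le2a^2d$ then belongs to $\mathcal F$.

We draw $(\theta,\mathcal M)$ at random, independently of the noise and of the scheme's randomness.

*Step 1 (construction).* Choose a large constant $A_0$, and then a much larger constant $A_1$. Set

$$\ell:=\log(400L),\qquad J:=\bigl\lceil A_1\min\{L,(\ell\sqrt d)^{1/2}\}\bigr\rceil,\qquad m:=\Bigl\lfloor\frac d{2J}\Bigr\rfloor,\qquad h:=\frac J{A_0\ell}.$$

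Since $\ell\le2d^{1/6}$, the minimum is at least $c\ell^2$. We may therefore arrange $h\ge\ell$. Also $m\ge cd^{2/3}$.

Draw $\theta\sim\mathcal N(0,a^2I_d)$ and put $\nu:=a^2/(1+a^2)$. Then $G:=(\theta-\nu y)/\sqrt\nu$ is standard Gaussian and independent of the data.

Draw a uniformly random orthogonal decomposition $I=P_0+P_1+\dots+P_J$, in which $P_1,\dots,P_J$ have rank $m$. The rank $d_0$ of $P_0$ is at least $d/2$. For $z\in\mathbb R^d$, define

$$t(z):=\|P_0(\theta-\nu z)\|^2/\nu .$$

The *level* of $z$ is $\lfloor t(z)/h\rfloor$. Call a level *live* if its interval of $t$-values meets $[d_0-20\sqrt d,\,d_0+20\sqrt d]$. Give each level an independent uniform label in $\{1,\dots,J\}$.

For each $j$, draw an independent fair coin $b_j$ and an independent sampler $\Theta_j$ on the range of $P_j$, as in Lemma A.3. Set $\mathcal M(z):=0$ if the level of $z$ is not live. If the level is live and has label $j$, set

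$$\mathcal M(z):=\begin{cases}\sqrt J\,P_j\theta,&b_j=0,\\ \sqrt J\,\Theta_j(\nu P_jz),&b_j=1.\end{cases}$$

Let $j_*$ be the label of the level of $y$.

*Step 2 (queries that reach block $j_*$).* Put $e_q:=\sqrt\nu\,(y^{(q)}-y)$. The scheme is oblivious, so these vectors are independent of $G$, the projectors and the labels. Let $\mathcal A$ be the event that the following four statements hold.

- **The level of $y$ is live.** Since $t(y)\sim\chi^2_{d_0}$, this fails with probability at most $0.005$.
- **No other live level containing a query has label $j_*$.** There are at most $40\sqrt d/h+2$ live levels. The failure probability is at most $\min\{L,\,40A_0\ell\sqrt d/J+2\}/J$, which is below $0.01$ for large $A_1$.
- **For all $q$, $|\langle G,P_0e_q\rangle|\le\sqrt{2\ell}\,\|P_0e_q\|$.** This fails with probability at most $2L\exp(-\ell)=0.005$.
- **For all $q$ and all $j\ge1$, $\|P_je_q\|^2\le4\|P_0e_q\|^2/J$.** By Lemma A.2 and $m\ge cd^{2/3}$, this fails with probability $o(1)$.

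Thus $\mathbb P(\mathcal A)\ge0.97$. We have

$$t(y^{(q)})-t(y)=\|P_0e_q\|^2-2\langle G,P_0e_q\rangle .$$

On $\mathcal A$, a query in the level of $y$ therefore satisfies $\|P_0e_q\|^2\le2h+8\ell\le10h$. Hence

$$\|P_{j_*}e_q\|^2\le\frac{40}{A_0\ell}.\tag{10}$$

*Step 3 (the coin is hidden).* Let $\mathcal G$ be generated by the data, the scheme's randomness, the projectors, the labels, $P_0\theta$, and $(P_j\theta,b_j,\Theta_j)$ for all $j\ne j_*$. It determines $j_*$ and $\mathcal A$. On $\mathcal A$ it also determines the answer to every query outside the level of $y$.

Given $\mathcal G$, the coin $b:=b_{j_*}$ is fair. The vectors $\theta_*:=P_{j_*}\theta$ and $\Theta_{j_*}(\nu P_{j_*}y)$ are independent draws from $\mathcal N(\nu P_{j_*}y,\nu P_{j_*})$. Let $V$ be the first of them if $b=0$ and the second if $b=1$.

Work on $\mathcal A$. If $b=0$, every query in the level of $y$ is answered by $\sqrt J\,V$. If $b=1$, Lemma A.3 and (10) give the same conclusion except with probability $4\sqrt{40/A_0}\le0.01$.

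The two conditional laws of the answers are thus within $0.01$ in total variation. Any guess of $b$ from $\mathcal G$ and the answers is wrong, with $\mathcal A$ occurring, with probability at least $0.97\cdot0.99/2>0.48$.

*Step 4 (the error reveals the coin).* On $\mathcal A$,

$$n\mathcal E=J\|V\|^2+\|\theta-\theta_*\|^2+\|\theta_*\|^2-2\sqrt J\,\langle V,\theta_*\rangle .$$

The first two terms are determined by $\mathcal G$ and $\mathcal M(y)$.

Given the projectors, $j_*$ is independent of the signal, noise and samplers in blocks $1,\dots,J$. The law of large numbers gives $\|\theta_*\|^2/m\to a^2$ in probability. It also gives $\langle V,\theta_*\rangle/m\to a^2$ if $b=0$, and $\langle V,\theta_*\rangle/m\to\nu a^2$ if $b=1$.

The last two terms therefore lie within $o_P(\sqrt J\,m)$ of one of two known values, according to $b$. These values differ by $2\sqrt J\,a^2(1-\nu)m=2\nu\sqrt J\,m$.

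An estimate of $n\mathcal E$ with error at most $\nu\sqrt J\,m/2$ thus identifies $b$, except with probability $o(1)$. By Step 3, the error exceeds this amount with probability at least $0.48-o(1)$.

With probability $1-o(1)$ we also have $n\mathcal E\le d$ and $\theta\in\mathcal F$. Since $\sqrt J\,m\ge d/(4\sqrt J)$, some fixed pair $(\theta,\mathcal M)$ with $\theta\in\mathcal F$ satisfies

$$\mathbb P\bigl(\Delta\ge\nu/(16\sqrt J)\bigr)\ge1/3 .$$

Substituting the value of $J$ proves the theorem. ∎

### A.5 Proof of Theorem 4.4 (information floor)

*Step 1 (prior and procedure).* Take $J$ blocks of $m:=\lfloor d/J\rfloor$ coordinates. On block $j$, let $\theta=a\vartheta_j$ with $\vartheta_j\in\{-1,1\}^m$, and write $y_j$ for the data. The other coordinates of $\theta$ are zero.

Let $\pi$ be uniform on $\{-1,1\}^m$. The likelihood ratio of a sign vector $\sigma$ against the $\pi$-mixture is

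$$\Lambda(\sigma,z):=\prod_{i=1}^m\bigl(1+\sigma_i\tanh(az_i)\bigr),\qquad\mathbb E_{\sigma\sim\pi}\Lambda(\sigma,z)=1 .$$

The variable $\log\Lambda(\vartheta_j,y_j)$ is a sum of $m$ independent, identically distributed terms. Let $I>0$ and $v\in(0,\infty)$ be their mean and variance. Put

$$\mathcal K:=\{k\in\mathbb N:|\log k-mI|\le4\sqrt{vm}\},\qquad H:=\sum_{k\in\mathcal K}\frac1k=8\sqrt{vm}+o(1),\qquad p:=\frac{8J}H .$$

Then $1/p\asymp x$. If the constant in $J\le cd^{1/3}$ is small enough, then $p\le1/2$ and $\log(1/p)\ge\frac12\log x$.

Draw a codebook of independent vectors $\sigma_{jk}\sim\pi$, for $j\le J$ and $k\in\mathcal K$. Given the codebook, use the following prior, independently across blocks:

- With probability $1/2$, set $N_j=0$ and draw $\vartheta_j\sim\pi$.
- With probability $1/(2kH)$, set $N_j=k$ and $\vartheta_j=\sigma_{jk}$.

The posterior odds of $N_j=k$ against $N_j=0$ are

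$$W_{jk}:=\Lambda(\sigma_{jk},y_j)/(kH).$$

Call the pair $(j,k)$ *active* if $p\le W_{jk}\le1$. If exactly one pair is active, $\mathcal M$ returns $a\sqrt J\,\sigma_{jk}$ on block $j$ and zero elsewhere. Otherwise it returns zero.

*Step 2 (posterior ambiguity).* Call $(j,k)$ *good* if two conditions hold. First, it is the only active pair. Second, the posterior under the prior $\pi$ gives probability at least $1/2$ to $\langle\sigma_{jk},\vartheta_j\rangle\le m/2$.

Put $D:=a^2Jm$. When $(j,k)$ is good,

$$n\mathcal E=2D-\frac{2D}{\sqrt J}\cdot\frac{\langle\sigma_{jk},\vartheta_j\rangle}m .$$

Its values on the events $\{N_j=k\}$ and $\{N_j=0,\ \langle\sigma_{jk},\vartheta_j\rangle\le m/2\}$ are separated by at least $D/\sqrt J$. Any estimate is wrong by at least $D/(2\sqrt J)$ throughout one of these events. Since $W_{jk}\le1$, each event has posterior probability at least $\frac12\mathbb P(N_j=k\mid y)$.

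We have $n\mathcal E\le4D\le d$ and $D\ge a^2d/2$. For every codebook and every estimator, the prior therefore gives

$$\mathbb P\Bigl(\Delta\ge\frac{a^2}{8\sqrt J}\Bigr)\ge\frac12\sum_{j=1}^J\mathbb P\bigl(N_j\ne0,\ (j,N_j)\text{ is good}\bigr).\tag{11}$$

*Step 3 (averaging over codebooks).* When the codebook is random, the pairs $(\vartheta_j,y_j)$ are independent across $j$, with $\vartheta_j\sim\pi$. They are independent of the $N_j$. Given all these variables, the unused codewords are independent draws from $\pi$.

Call block $j$ *typical* if two conditions hold. First, $|\log\Lambda(\vartheta_j,y_j)-mI|\le2\sqrt{vm}$. Second, a draw $\vartheta'$ from the $\pi$-posterior satisfies $\langle\vartheta_j,\vartheta'\rangle\le m/2$ with conditional probability at least $1/2$.

The first condition has probability at least $3/4$ by Chebyshev's inequality. For the second, the products $\vartheta_{j,i}\vartheta'_i$ are independent signs with mean $\mathbb E\tanh(a^2+aG)\le a^2\le1/4$, where $G$ is standard normal. By the Hoeffding and Markov inequalities, the condition fails with probability at most $2e^{-m/32}$. A block is thus typical with probability at least $1/2$.

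Write $\Lambda_j:=\Lambda(\vartheta_j,y_j)$. The true pair $(j,N_j)$ is active exactly when $\Lambda_j/H\le N_j\le\Lambda_j/(pH)$. For a typical block, all integers in this range belong to $\mathcal K$. The conditional probability of being active is then at least $\log(1/p)/(4H)$. For any block it is at most $(1+\log(1/p))/(2H)$.

Now condition on $(N_j,\vartheta_j,y_j)$. The probability that another block has an active true pair is at most

$$\frac{J(1+\log(1/p))}{2H}=\frac{p(1+\log(1/p))}{16}\le\frac1{16}.$$

For each $z$,

$$\sum_{k\ge1}\pi\{\sigma:\Lambda(\sigma,z)\ge pkH\}\le\frac1{pH}.$$

The expected number of active unused codewords is therefore at most $J/(pH)=1/8$. So, with conditional probability at least $3/4$, no other pair is active.

The average of the right side of (11) is consequently at least

$$\frac12\cdot J\cdot\frac12\cdot\frac{\log(1/p)}{4H}\cdot\frac34\ge c\,\frac{\log x}x .$$

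This right side does not involve the estimator. Fix a codebook for which it is at least its average. The prior is supported on $\mathcal F$, so the theorem follows. ∎

### A.6 Proof of Proposition 4.5 (symmetry alone)

Draw $f^*$ from a centred Gaussian law with variance $a^2$ along the first $d$ eigenvectors and a small positive variance along the others. Choose the latter so that $f^*\in\mathcal F$ with probability $1-o(1)$, and so that these directions have total variance $o(d)$. Draw $w\sim\mathcal N(0,I_n)$. We regard $(f^*,|w|)$ as the parameters and the signs as the noise.

Let $\mathcal C(f,z)$ be the set of vectors whose $i$th coordinate is $z_i$ or $2f_i-z_i$, for every $i$. The cube $\mathcal C^*:=\mathcal C(f^*,y)$ depends only on the parameters. Define two procedures:

- $\mathcal M_0$ equals $f^*$ on $\mathcal C^*$ and zero elsewhere.
- For each $z\in\mathcal C^*$, independently draw $V_z$ from the posterior law of $f^*$ given $y=z$. Then $\mathcal M_1$ equals $V_z$ on $\mathcal C(V_z,z)$ and zero outside these cubes.

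Let $z\ne y$ be a vertex of $\mathcal C^*$ obtained by flipping a fixed set of signs, and let $i$ belong to that set. Given $(y,V_y)$, both $z_i=2f_i^*-y_i$ and $2V_{z,i}-z_i$ have atomless laws. Any vector computed from $(y,V_y)$ and external randomness therefore misses $\mathcal C(V_z,z)$ almost surely. In particular the cubes are almost surely disjoint, so $\mathcal M_1$ is well defined.

Write $V$ for the fit at $y$. By induction over the queries, both procedures almost surely answer $V$ on $\mathcal C(V,y)$ and zero elsewhere. The pair $(y,V)$ has the same law under both. Hence so does $\widehat{\mathcal E}$.

Under $\mathcal M_0$ we have $n\mathcal E=0$. Under $\mathcal M_1$ we have $n\mathcal E/d\to2\nu$ in probability, with $\nu=a^2/(1+a^2)$. For small $c$, one of the two procedures therefore has $\mathbb P(\Delta\ge c)\ge1/2-o(1)$.

Finally, $f^*\in\mathcal F$ and $n^{-1}\sum_iw_i^2\le2$ with probability $1-o(1)$. Fixing a suitable realization of the parameters and of the procedure proves the claim. ∎

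## References

- Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 1864–1903.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* 87, 738–754.
- Broder, A. Z. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 21–29.
- Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 60–65.
- Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.
- Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2023). Fantastic generalization measures are nowhere to be found. arXiv:2309.13658.
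- Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 61–70.
- Hu, H. and Simchi-Levi, D. (2025). Perturbing the derivative: Doubly wild refitting for model-free evaluation of opaque machine learning predictors. arXiv:2511.18789.
- Hu, H. and Simchi-Levi, D. (2026). Interleaved resampling and refitting: Data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218.
- Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 616–639.
- Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 659–681.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1001–1008.
- Liu, S., Panigrahi, S. and Soloff, J. A. (2024). Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423.
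- Motzkin, T. S. and Schoenberg, I. J. (1954). The relaxation method for linear inequalities. *Canad. J. Math.* 6, 393–404.
- Ni, Y. and Huo, X. (2026). Upper confidence bounds for the prediction error of kernel ridge regression via Gaussian refitting. arXiv preprint, July 2026.
- Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.
- Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2307–2359.
- Ramani, S., Blu, T. and Unser, M. (2008). Monte-Carlo SURE: A black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.* 17, 1540–1554.
- Reeves, G. and Pfister, H. (2019). Understanding phase transitions via mutual information and MMSE. arXiv:1907.02095.
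- Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.
- Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.
- Talwar, K. (2026). Toward a theory of evaluability. arXiv:2611.10996.
- Tian, X. (2020). Prediction error after model search. *Ann. Statist.* 48, 763–784.
- Wainwright, M. J. (2019). *High-Dimensional Statistics.* Cambridge University Press.
- Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
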